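# On the convergence radii and the sections of the convergence domain of Newton's method for polynomial systems over ℚ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorant conditions give lower bounds for the convergence radius of Newton's method. We determine what the true radius can be for real polynomial systems with rational coefficients and a simple zero at the origin, in the Euclidean norm and in exact arithmetic. The finite radii are exactly the positive left computably enumerable numbers. Moreover, the sections of the convergence domains by a coordinate subspace $\mathbb R^d$ are exactly the effectively open sets containing the origin. Quadratic systems suffice in both results. The number of unknowns is a large absolute constant in the first and depends only on $d$ in the second. Hence the radius can be noncomputable, and no algorithm estimates it within a constant factor.

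## 1 Introduction

Let $G:\mathbb R^n\to\mathbb R^n$ be smooth, and let $x^*$ be a simple solution of
$$G(x)=0. \tag{1.1}$$
The convergence domain of $x^*$ consists of the points $x_0$ for which Newton's method
$$x_{k+1}=N_G(x_k):=x_k-G'(x_k)^{-1}G(x_k) \tag{1.2}$$
is well defined and converges to $x^*$. The convergence radius is the radius of the largest open ball about $x^*$ in this domain.

Rheinboldt [14] and Traub and Woźniakowski [16] bounded the radius from below under a Lipschitz condition. Wang [18] and Ferreira [7] replaced the Lipschitz constant by a majorant function. Argyros and George [1], whose article motivates ours, enlarged the ball again by combining a center majorant with a restricted majorant.

The optimality statements in this literature concern the worst operator of a class. They leave open how far the ball can be extended for a given equation, and whether some finer condition could reach the true radius or describe the domain. We answer these questions for polynomial systems with rational coefficients and $x^*=0$.

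**Novelty**

$(a_1)$ A subset of $\mathbb R^d$ is a section of a convergence domain if and only if it contains the origin and is the union of a computable sequence of rational open balls (Theorem 2.3).

$(a_2)$ A positive real number is a Euclidean convergence radius if and only if it is the limit of a computable nondecreasing sequence of rationals. All such numbers occur for quadratic systems in one fixed dimension (Theorem 2.4). In that class the radius cannot be estimated within any constant factor (Corollary 5.1).

$(a_3)$ For rational polynomial majorants, one can decide whether the majorant ball admits some extension. For systems of unrestricted degree, one cannot decide whether it admits an extension by a prescribed percentage (Proposition 5.2).

The closest earlier results are the following. Blum, Cucker, Shub and Smale [4] showed that exact membership in the set of good starting points for Newton's method is undecidable in their real number model. This does not prevent approximation of a radius. Graça and Zhong [9] constructed a transcendental analytic map with a noncomputable basin. Braverman and Yampolsky [5] characterized the conformal radii of quadratic Siegel disks with computable parameters by one-sided computability. Theirs is the nearest analogue of $(a_2)$, but the information there resides in the infinitely many digits of a parameter.

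Machines have been simulated by an analytic map of a sphere [6] and, recently, by polynomial maps [13]. Korda [10] proved that Lyapunov stability of polynomial vector fields is undecidable. A simulation along one orbit does not determine a radius, however. We must control every starting point of a ball, up to its exact boundary, and the iteration must be Newton's method.

Section 2 states the main theorems. Section 3 constructs two auxiliary polynomial maps. Section 4 realizes them by Newton's method and proves the theorems. Consequences are collected in Section 5.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $U(z,r)$ and $U[z,r]$ denote open and closed balls. We put $\mathbb N=\{0,1,\dots\}$.

Let $\mathcal P_n$ be the set of polynomial maps $G:\mathbb R^n\to\mathbb R^n$ with rational coefficients, $G(0)=0$ and $G'(0)$ invertible. Let $\mathcal Q_n$ consist of those of degree at most two. We write $\mathcal B(G)$ and $\rho(G)$ for the convergence domain and radius of the origin. For $d\le n$, the *$d$-section* of $\mathcal B(G)$ is $\{t\in\mathbb R^d:(t,0)\in\mathcal B(G)\}$.

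A linear change of unknowns conjugates $N_G$. Multiplying $G$ by an invertible matrix does not change $N_G$, so one can always arrange $G'(0)=I$.

**Lemma 2.1** (Tarski [15]). *The first-order theory of the ordered field $\mathbb R$ is decidable. A number defined by a formula of this theory is algebraic and can be computed from the formula.*

**Definition 2.1** (see [1, 7]). Let $G'(0)=I$. Let $h_0,h\in C^2[0,R)$ have convex increasing derivatives, with $h_0(0)=h(0)=0$ and $h_0'(0)=h'(0)=-1$. They are *majorants* for $G$ if, for $s=\|x\|<R$ and $0\le\tau\le1$,
$$\|G'(x)-I\|\le h_0'(s)+1,\qquad \|G'(x)-G'(\tau x)\|\le h'(s)-h'(\tau s).$$
The second inequality is required only where $h_0'(s)<0$. At such points, Banach's lemma and integration give
$$\|N_G(x)\|\le \frac{sh'(s)-h(s)}{|h_0'(s)|}. \tag{2.1}$$
The *majorant radius* $\rho^*$ is the largest $r\le R$ such that, for $0<s<r$, we have $h_0'(s)<0$ and the right side of (2.1) is less than $s$.

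On $U(0,\rho^*)$, Newton steps do not increase the norm, and the method converges.

**Definition 2.2.** A set $O\subset\mathbb R^d$ is *effectively open* if it is the union of a computable sequence of open balls with rational centers and radii. A real number is *left computably enumerable* (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals.

**Lemma 2.2.** *For $G\in\mathcal P_n$, the domain $\mathcal B(G)$ and its sections are effectively open and contain $0$. If $\rho(G)$ is finite, it is positive and left-c.e.*

*Proof.* Assume $G'(0)=I$, and let $\ell\ge1$ be a rational Lipschitz constant for $G'$ on $U(0,1)$. By (2.1), the ball $B_0=U(0,2/(3\ell))$ is invariant and lies in $\mathcal B(G)$. Let $B_k$ be the set of points whose $k$th iterate is defined and belongs to $B_0$. These sets are open and increase to $\mathcal B(G)$.

By Lemma 2.1, we can list the rational balls contained in some $B_k$, or in a section of some $B_k$. By compactness, $r<\rho(G)$ holds exactly when $U[0,r]\subset B_k$ for some $k$. Hence the positive rationals below $\rho(G)$ can also be listed. ∎

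The main results say that there are no other restrictions.

**Theorem 2.3.** *For each $d\ge1$ there is an integer $n(d)$ such that the following assertions are equivalent for $O\subset\mathbb R^d$:*

(i) *$O$ is effectively open and contains $0$.*

(ii) *$O$ is the $d$-section of $\mathcal B(G)$ for some $n\ge d$ and $G\in\mathcal P_n$.*

(iii) *$O$ is the $d$-section of $\mathcal B(G)$ for some $G\in\mathcal Q_{n(d)}$.*

*In* (iii), *$G$ can be computed from a program for $O$, in such a way that the Newton sequence from every point $(t,0)$ is well defined and bounded.*

**Theorem 2.4.** *There is an integer $n_0$ such that the following assertions are equivalent for a real number $\lambda>0$:*

(i) *$\lambda$ is left-c.e.*

(ii) *$\lambda=\rho(G)$ for some $n$ and $G\in\mathcal P_n$.*

(iii) *$\lambda=\rho(G)$ for some $G\in\mathcal Q_{n_0}$.*

*In* (iii), *$G$ can be computed from a rational upper bound for $\lambda$ and a program for a nondecreasing sequence of positive rationals tending to $\lambda$.*

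## 3 The properties of the auxiliary maps

Fix an integer $e\ge1$, and put $\Theta=[1/4,1/2]^e$. For $\nu\in\mathbb N^{e+1}$, define
$$\mu_\nu(\theta)=\theta_1^{\nu_1}\cdots\theta_e^{\nu_e}\,2^{\nu_{e+1}}.$$
Call $m\in\mathbb N$ *admissible* if it is the index of a program computing an infinite sequence $\nu^1,\nu^2,\dots$ in $\mathbb N^{e+1}$. In that case, set
$$O_m=\{\theta\in(0,\infty)^e:\ \mu_{\nu^j}(\theta)>1\text{ for some }j\}.$$
We shall construct a polynomial map with a coordinate $y$ that is unbounded along an orbit exactly when $\theta\in O_m$. The underlying machine never branches on $\theta$. This is what permits an exact result at the boundary of $O_m$.

### 3.1 A register machine

A register machine has finitely many registers with values in $\mathbb N$. An instruction either adds one to a register, or tests it for zero and subtracts one if possible. Such machines compute all partial recursive functions [12].

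Consequently, there is one machine that acts as follows when started with an admissible $m$ in a working register and zero elsewhere. It runs through all pairs $(j,k)$ of positive integers, each infinitely often. For each pair, it computes $k\nu^j$ and transfers this vector to the registers $1,\dots,e+1$, in that order. It then pauses, and empties these registers in the reverse order. They are not changed at other times.

To time the pauses, a further register $A$ is incremented after each instruction outside a pause. A pause replaces $A$ by $2^A$ through repeated doubling. This takes between $2^A$ and $C2^A$ instructions, for a constant $C\ge1$. By induction, the number $T$ of instructions executed before a pause is at most $2CA$. So the pause lasts at least $T^3$ instructions when $T$ is large.

The content $c$ of the registers $1,\dots,e+1$ therefore has two properties:

(M1) At all times, $\mu_c(\theta)\le1$ for every $\theta\in\Theta\setminus O_m$.

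(M2) For all $j,k$, there are arbitrarily large $T$ such that $c=k\nu^j$ during the instructions $T+1,\dots,T+T^3$.

For (M1), note that either $c_{e+1}=0$ or $\mu_c\le\mu_{\nu^j}^k$ for the current pair.

Number all the registers $1,\dots,r$, and add a spare register $0$. Before every instruction, insert two loops for each $i=1,\dots,r$ in turn. The *outward loop* moves register $i$ to register $0$, one unit per step. The *return loop* moves it back. Each loop ends with a step that finds its source empty and changes nothing. A *round* consists of these $2r$ loops and the original instruction. In every round, each register is found empty at the end of some loop.

Let the states of the resulting machine be $1,\dots,q$, with initial state $1$. State $s$ tests a register $i(s)$, possibly ignoring the result. The outcome is $o=0$ if that register is empty and $o=1$ otherwise. The machine then moves to a state $\tau(s,o)$ and adds $\Delta_i(s,o)\in\{-1,0,1\}$ to each register $i$.

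### 3.2 A polynomial simulation

A register value $c_i$ will be represented by $u_i\approx4^{-c_i}$. Encodings by negative powers are standard for piecewise affine maps [3], and error correction in analytic simulations appears in [8]. Here the errors are summable along each loop, whatever its length, and are corrected when the loop ends.

Put $J_0=[3/4,2]$ and $J_1=[0,1/2]$.

**Lemma 3.1.** *For every rational table $a(s,o)$ and every $\alpha>0$, there is a rational polynomial $[a]$ such that*
$$|[a](\sigma,u)-a(s,o)|\le\alpha\,(|\sigma-s|+u_{i(s)})$$
*whenever $|\sigma-s|\le1/4$, $u\in[0,2]^{r+1}$ and $u_{i(s)}\in J_o$.*

*Proof.* Apply Weierstrass' theorem on $J_0\cup J_1$ to the function equal to $1/x$ on $J_0$ and $0$ on $J_1$. Multiplying by $x$ gives a rational polynomial $Z$ with $|Z(x)-\mathbf 1_{J_0}(x)|\le\alpha_1x$ there, for any prescribed $\alpha_1>0$.

Let $\pi_s$ be the Lagrange polynomials for the nodes $1,\dots,q$, and let $\pi(\sigma)=\prod_s(\sigma-s)$. The function $(\mathbf 1_{[s-1/4,s+1/4]}-\pi_s)/\pi$ extends continuously to the union of the intervals $|\sigma-s'|\le1/4$. Approximate it by a rational polynomial, multiply by $\pi$ and add $\pi_s$. This gives $\chi_s$ with $|\chi_s(\sigma)-\delta_{ss'}|\le\alpha_2|\sigma-s'|$ on these intervals. Now take
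$$[a]=\sum_s\chi_s(\sigma)\big(a(s,1)+(a(s,0)-a(s,1))Z(u_{i(s)})\big),$$
choosing first $\alpha_1$ and then $\alpha_2$ small enough. ∎

Let $R_i(s,o)=1$ at the final step of a loop with source $i$, and let $R_i(s,o)=0$ otherwise. Assign to each step an *ideal factor*:

- $\theta_i$ at a decrementing step of the outward loop of register $i\le e$;
- $2$ at a decrementing step of the outward loop of register $e+1$;
- $1/2$ at an original instruction;
- $1$ at every other step.

Write this factor as $Y_0(s,o)+\sum_{i=1}^eY_i(s,o)\theta_i$. The product of the ideal factors over a round is $\mu_c(\theta)/2$.

For $w=(\theta,\sigma,u,y)$, define the polynomial map $F(w)=w^+$ by
$$\begin{aligned}
\theta^+&=\theta, & u_i^+&=u_i\big([4^{-\Delta_i}]+(1-u_i)[R_i]\big),\\
\sigma^+&=[\tau], & y^+&=y\Big([Y_0]+\sum_{i=1}^e\theta_i[Y_i]\Big).
\end{aligned}$$
Let $s_k$ and $c_{i,k}$ be the state and the register values after $k$ steps on input $m$. For $\bar y\in(0,1]$, put
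$$w^m(\theta)=\big(\theta,\,1,\,(4^{-c_{i,0}})_i,\,\bar y\big).$$
A *$\delta$-orbit* is a finite or infinite sequence $w_k=(\theta^{(k)},\sigma_k,u_k,y_k)$ with
$$\|w_0-w^m(\theta)\|_\infty\le\delta,\qquad \|w_k-F(w_{k-1})\|_\infty\le16^{-k}\delta.$$
Along it, $\|\theta^{(k)}-\theta\|_\infty\le2\delta$. If the sequence is infinite, $\theta^{(k)}$ converges.

**Lemma 3.2.** *The numbers $\alpha,\delta_0>0$ can be fixed, independently of $m$ and $\bar y$, so that the following holds. Let $m$ be admissible, $\theta\in\Theta$ and $0\le\delta\le\delta_0\bar y4^{-m}$. Then every $\delta$-orbit has these properties:*

(i) *$(\theta^{(k)},\sigma_k,u_k)$ lies in $W_0=[0,1]^e\times[0,q+1]\times[0,2]^{r+1}$. Also $0<y_0\le2\bar y$ and $0<y_{k+1}\le3y_k$.*

(ii) *If $\delta=0$ and $\theta\notin O_m$, then $y_k\le2\bar y$ for all $k$.*

(iii) *If the orbit is infinite and $\lim\theta^{(k)}\in O_m$, then $\{y_k\}$ is unbounded.*

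*Proof.* Take $\delta_0\le1/200$. Put
$$E_{i,k}=|\log(4^{c_{i,k}}u_{i,k})|,\qquad d_k=|\sigma_k-s_k|+u_{i(s_k),k}.$$
We show by induction that
$$|\sigma_k-s_k|\le\tfrac14,\qquad u_{i,k}>0,\qquad E_{i,k}\le\tfrac14,\qquad y_k\ge\tfrac12\bar y\,8^{-k}. \tag{3.1}$$
This holds for $k=0$, even with $E_{i,0}\le1/8$.

Assume (3.1) for all $j\le k$. Then $d_j\le2$, and Lemma 3.1 applies at step $j$ with the true outcome of the test. Since $c_{i,j}\le m+j$, the perturbation $16^{-j-1}\delta$ is at most $2^{-j}\delta_0$ times each of $u_{i,j}$ and $y_j$. With exact table values, all the multipliers of $u_i$ and $y$ would be at least $1/5$.

Hence, for small $\alpha$ and $\delta_0$, positivity is preserved, and there is $C\ge1$ depending only on $e$ such that, with $\beta_j=C(\alpha d_j+2^{-j}\delta_0)$,
$$|\sigma_{j+1}-s_{j+1}|\le\alpha d_j+16^{-j-1}\delta,\qquad E_{i,j+1}\le E_{i,j}+\beta_j,\qquad \Big|\log\frac{y_{j+1}}{\iota_jy_j}\Big|\le\beta_j. \tag{3.2}$$
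Here $\iota_j$ is the ideal factor evaluated at $\theta^{(j)}$.

At the final step of a loop with source $i$, exact table values would give $u_i^+=1-(1-u_i)^2$. If $|\log u_i|\le1/4$, the logarithm of this number has modulus less than $1/8$. At such a step we therefore have
$$E_{i,j+1}\le\tfrac18+\beta_j. \tag{3.3}$$

Now sum over the steps $j\le k$ of any one round. Along a loop, the tested register decreases by one at each step. Thus
$$\sum u_{i(s_j),j}\le(2r+1)\cdot\tfrac43\exp(\tfrac14)\le4r+2.$$
By (3.1) and (3.2), $\sum|\sigma_j-s_j|\le1+\alpha\sum d_j$. For $\alpha\le1/2$, it follows that $\sum d_j\le8r+6$. Fix $\alpha$ and $\delta_0$ so small that
$$\sum\beta_j\le C\big((8r+6)\alpha+2\delta_0\big)\le\tfrac1{32}. \tag{3.4}$$

The steps since the last use of (3.3) for register $i$, or since the start, meet at most two rounds. So $E_{i,k+1}\le1/8+2/32<1/4$. By (3.2) and (3.4), also $|\sigma_{k+1}-s_{k+1}|\le1/4$ and $y_k/8\le y_{k+1}\le3y_k$. This completes the induction and proves (i).

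Over any initial part of a round, the factor by which $y$ changes agrees with the product of the ideal factors up to $\exp(\pm1/32)$.

In case (ii), the factors $\theta_i$ precede the factors $2$. By (M1), all partial ideal products are at most $1$, and the full product is at most $1/2$. Hence $y\le\bar y$ at the start of every round, and $y\le2\bar y$ throughout.

In case (iii), choose $j$ and a positive vector $\theta'$, smaller than $\lim\theta^{(k)}$ in each coordinate, with $\mu_{\nu^j}(\theta')>1$. Choose a multiple $\nu$ of $\nu^j$ with $\mu_\nu(\theta')\ge8$. Every sufficiently late round with $c=\nu$ at least doubles $y$. During the first $T$ rounds we have $c_1+\dots+c_e\le T$, so these rounds lower $\log y$ by at most $O(T^2)$. By (M2), for arbitrarily large $T$ they are followed by $T^3$ rounds with $c=\nu$. Thus $\{y_k\}$ is unbounded. ∎

### 3.3 An attracting fixed point

Next we convert the growth of $y$ into convergence to the origin. Let $W=W_0\times[0,1]$. Choose $M_0\ge2$ bounding $\|(1,w)\|_\infty$ and $\|(1,F(w))\|_\infty$ on $W$. Choose an integer $g\ge\max\{2,\deg F\}$ such that, for every $X\ge2$,
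$$\|(1,w)\|_\infty\le X\quad\Longrightarrow\quad\|(1,F(w))\|_\infty\le X^g\ \text{ and }\ (1-y)^2\le X^g.$$
Fix an integer $D>g$ with $2^D\ge(2M_0^2)^g$, and put $\psi(p)=(D+1)p^D-Dp^{D+1}$. The formulas
$$S(p,pw)=p^2(1,w),\qquad V(p,pw)=\psi(p)(1-y)\,(1,F(w))$$
define rational polynomial maps of the vector $z=(p,pw)$. The map $S$ is homogeneous quadratic. All monomials of $V$ have degree $D$ or $D+1$, and $D\ge3$. The map $\Phi=S\circ V\circ S\circ S$ satisfies
$$\Phi\big(p(1,w)\big)=f(p)(1-y)^2\,(1,F(w)),\qquad f(p)=\psi(p^4)^2. \tag{3.5}$$

We have $0\le\psi\le1$ on $[0,1+1/D]$, $f(1)=1$ and $f'(1)=0$. So there is a rational $\kappa\in(0,1/4)$ with
$$0\le f\le1\ \text{ on }[0,1+\kappa],\qquad f\ge1-\kappa/2\ \text{ on }[1-\kappa,1]. \tag{3.6}$$
From now on, $\bar y=\kappa/8$.

**Lemma 3.3.** *We have $\Phi^k(z)\to0$ for every $z$ in the compact set*
$$T_0=\{p(1,w):\ |p|\le1/2,\ \|(1,w)\|_\infty\le M_0\}.$$

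*Proof.* For $|p|\le1/2$, we have $f(p)\le(D+1)^2p^{8D}\le|p|^D$. Suppose that $|p|\le2^{-s}$ and $\|(1,w)\|_\infty\le M_0^s$, where $s\ge1$. The image $p^+(1,w^+)$ satisfies
$$|p^+|\le2^{-Ds}M_0^{gs}\le(2M_0)^{-gs},\qquad\|(1,w^+)\|_\infty\le M_0^{gs}.$$
So the same conditions hold with $gs$ in place of $s$, and the image has maximum norm at most $2^{-gs}$. Iterate, starting from $s=1$. ∎

## 4 Local analysis

We now realize $\Phi$ by four Newton steps for a quadratic system. The unknowns form four blocks, $x=(z_0,z_1,z_2,v)$. Each $z_i$ lies in the space on which $\Phi$ acts. The block $v=(v_2,\dots,v_{D+1})$ has $v_j$ in the $j$th tensor power of that space.

Let $L$ be a rational linear map, depending only on $v_D$ and $v_{D+1}$, with $L(z^{\otimes2},\dots,z^{\otimes(D+1)})=V(z)$. Define
$$K(x)=\Big(z_0+S(Lv),\ \ z_1+S(z_0),\ \ z_2+S(z_1),\ \ v_2+z_2\otimes z_2,\ \ (v_{j+1}-z_2\otimes v_j)_{j=2}^D\Big).$$
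This map is quadratic, with $K(0)=0$ and $K'(0)=I$. Its last block evaluates a polynomial by solving a triangular linear system, a device familiar from algebraic complexity [17].

**Lemma 4.1.** *For every $z$, the Newton sequence from $(z,0,0,0)$ is well defined, and $N_K^4(z,0,0,0)=(\Phi(z),0,0,0)$.*

*Moreover, for each bounded set of vectors $z$ there is $C\ge1$ with the following property. If the last three blocks $\zeta$ satisfy $\|\zeta\|\le1/C$, then $(z',\zeta')=N_K^4(z,\zeta)$ is defined, and*
$$\|z'-\Phi(z)\|\le C\|\zeta\|,\qquad\|\zeta'\|\le C\|\zeta\|^2. \tag{4.1}$$

*Proof.* Put $\hat S(a,b)=S(a)-S'(a)b$. The Newton equations for the next iterate $x^+$ are
$$\begin{gathered}
z_0^+=\hat S(Lv,Lv^+),\qquad z_1^+=\hat S(z_0,z_0^+),\qquad z_2^+=\hat S(z_1,z_1^+),\\
v_2^+=z_2\otimes z_2-z_2^+\otimes z_2-z_2\otimes z_2^+,\\
v_{j+1}^+=z_2\otimes(v_j^+-v_j)+z_2^+\otimes v_j.
\end{gathered}\tag{4.2}$$
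If at most one block of $x$ is nonzero, substitution shows that (4.2) has exactly one solution. So $K'(x)$ is invertible at such points, and the steps are
$$\begin{aligned}
(z,0,0,0)&\mapsto(0,S(z),0,0), & (0,z,0,0)&\mapsto(0,0,S(z),0),\\
(0,0,z,0)&\mapsto(0,0,0,(z^{\otimes j})_j), & (0,0,0,v)&\mapsto(S(Lv),0,0,0).
\end{aligned}\tag{4.3}$$
This proves the first assertion.

Near any compact set of such points, $N_K$ is defined and Lipschitz. Let $\varepsilon=\|\zeta\|$ be small. The first four iterates then differ by $O(\varepsilon)$ from those in (4.3), which gives the first estimate in (4.1).

For the second estimate, write the step number in parentheses. In the equations for $v(1)$, each term is a product of two quantities of size $O(\varepsilon)$. So $v(1)=O(\varepsilon^2)$. Next,
$$v_{j+1}(2)=z_2(1)\otimes\big(v_j(2)-v_j(1)\big)+z_2(2)\otimes v_j(1)=O(\varepsilon^2).$$
Since $L$ does not involve $v_2$, we obtain $Lv(2)=O(\varepsilon^2)$, and hence $z_0(3)=O(\varepsilon^2)$. In the equations for $z_1(3)$ and $z_2(3)$, both arguments of $\hat S$ are $O(\varepsilon)$, so these blocks are $O(\varepsilon^2)$ too.

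Thus $x(3)$ is within $O(\varepsilon^2)$ of $(0,0,0,v(3))$. The last formula in (4.3) and the Lipschitz property finish the proof. ∎

Define
$$\gamma_m(p,\theta)=\big(p(1,w^m(\theta)),0,0,0\big).$$
This point is a rational linear function of $(p,p\theta)$.

**Proposition 4.2.** *There is an integer $C_0$ such that the following holds for every admissible $m$ and every $\theta\in\Theta$.*

(i) *Let $-1/2\le p\le1+\kappa/2$ and $\|x-\gamma_m(p,\theta)\|\le\varepsilon\le4^{-m}/C_0$. If $O_m$ contains all $\theta'$ with $\|\theta'-\theta\|_\infty\le C_0\varepsilon$, then $x\in\mathcal B(K)$.*

(ii) *If $1-\kappa\le p\le1$ and $\theta\notin O_m$, then the Newton sequence from $\gamma_m(p,\theta)$ is well defined and bounded, and it does not converge.*

*Proof.* (i) By Lemmas 3.3 and 4.1, the open set $\mathcal B(K)$ contains the compact set $T_0\times\{0\}$. Hence it contains all points within some fixed distance of that set.

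Let $C$ be the constant of Lemma 4.1 for $\|z\|_\infty\le3M_0$, and put $C_1=16C$. The smallness conditions on $\varepsilon$ used below do not depend on $k$. All of them hold if $C_0$ is a large enough constant.

Suppose that $x\notin\mathcal B(K)$. We show by induction that $N_K^{4k}(x)=(z^k,\zeta^k)$ is defined and
$$\|\zeta^k\|\le16^{-k}\varepsilon,\qquad\|z^k-\hat p_k(1,\hat w_k)\|\le C_116^{-k}\varepsilon, \tag{4.4}$$
where $-1/2\le\hat p_k\le1+\kappa/2$ and $\|(1,\hat w_k)\|_\infty\le M_0$. We start with $\hat p_0=p$ and $\hat w_0=w^m(\theta)$. The induction also shows that $z^k=p_k(1,w_k)$ with $w_k\in W$, and we continue with
$$\hat p_{k+1}=f(p_k)(1-y_k)^2,\qquad\hat w_{k+1}=F(w_k).$$

Assume that stage $k$ has been reached. Since $(z^k,\zeta^k)\notin\mathcal B(K)$, (4.4) forces $\hat p_k>1/2$. Dividing by the first coordinate gives $z^k=p_k(1,w_k)$, where
$$1/4\le p_k\le1+\kappa,\qquad\|w_k-\hat w_k\|_\infty\le C_216^{-k}\varepsilon,\qquad C_2=8M_0C_1.$$
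So $w_0,\dots,w_k$ is a $C_2\varepsilon$-orbit, and Lemma 3.2(i) applies.

We claim that $y_k\le1$. This is clear for $k=0$. For $k\ge1$, the inequality $\hat p_k>1/2$ and (3.6) give $(1-y_{k-1})^2>1/2$. Since $y_{k-1}\le1$, it follows that $y_{k-1}<1/3$, and so $y_k<1$.

Hence $w_k\in W$, $0\le\hat p_{k+1}\le1$ and $\|(1,\hat w_{k+1})\|_\infty\le M_0$. Now (3.5) and (4.1) give (4.4) for $k+1$, provided that $C\varepsilon\le1/16$.

We have obtained an infinite $C_2\varepsilon$-orbit with $y_k\le1$. If $C_0\ge2C_2$, its limiting parameter lies in $O_m$. This contradicts Lemma 3.2(iii).

(ii) The iterate with index $4k$ is $(p_k(1,w_k),0,0,0)$, where $\{w_k\}$ is the exact orbit of $F$. By Lemma 3.2(ii), $0<y_k\le\kappa/4$. If $p_k\in[1-\kappa,1]$, then (3.5) and (3.6) give
$$1\ge p_{k+1}\ge(1-\kappa/2)(1-\kappa/4)^2\ge1-\kappa.$$
By (4.3), the whole sequence is bounded. Its first coordinate is at least $1-\kappa$ at the steps $4k$ and is zero at the steps $4k+1$. ∎

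For fixed $e$, the objects $K$, $\kappa$ and $C_0$ are finite data that an algorithm may use. It remains to lead the starting points to the points $\gamma_m(p,\theta)$. We use systems
$$G(\omega,x)=\big(H(\omega),\,K(x)-\Gamma\omega\big), \tag{4.5}$$
where $H$ is quadratic, $H(0)=0$, $H'(0)=I$ and $\Gamma$ is linear. Newton's method for (4.5) reads
$$\omega^+=N_H(\omega),\qquad x^+=N_K(x)+K'(x)^{-1}\Gamma\omega^+. \tag{4.6}$$

**Proof of Theorem 2.3.** By Lemma 2.2, only (i)⇒(iii) needs proof. Take $e=2d+2$. Find a listed ball of $O$ containing $0$. From it, compute an integer $M\ge1$ such that
$$p(t):=\frac{M\|t\|^2}{1+M\|t\|^2}\ge1-\kappa\qquad\text{for all }t\notin O.$$
Put $\xi(t)=\big(p(t),(1-p(t))t\big)\in[-1,1]^{d+1}$. For $\xi$ in this cube, let $\vartheta(\xi)\in\Theta$ have the coordinates $(3\pm\xi_i)/8$. Set $\theta(t)=\vartheta(\xi(t))$.

By Lemma 2.1, we can list all $\nu$ for which $\{t:\mu_\nu(\theta(t))>1\}$ lies in one of the listed balls of $O$. The vector $\nu=0$ qualifies. So we can compute an admissible index $m$ of this list, with repetitions allowed. We claim that
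$$\theta(t)\in O_m\iff t\in O. \tag{4.7}$$

The forward implication is immediate. Conversely, let $t_0$ lie in a listed ball $B$. Since $t$ is recovered continuously from $\xi(t)$, there is $\delta>0$ such that $\|\xi(t)-\xi(t_0)\|<\delta$ implies $t\in B$. The function
$$\xi\mapsto\sum_{i=1}^e\theta_i(t_0)\log_2\vartheta_i(\xi)$$
is negative and strictly concave on the cube, and its gradient vanishes at $\xi(t_0)$. After adding a suitable positive constant, it is positive at $\xi(t_0)$ and negative wherever $\|\xi-\xi(t_0)\|\ge\delta$.

By compactness, these signs persist when the weights and the constant are replaced by nearby positive rationals. Clearing denominators gives $\nu$ with $t_0\in\{t:\mu_\nu(\theta(t))>1\}\subset B$. This proves (4.7).

Let $\omega=(t,a_1,b_1,a_2,b_2)$, where $a_i\in\mathbb R$ and $b_i\in\mathbb R^d$. Define
$$H(\omega)=\big(t,\ \ a_1+M\langle t,t+b_1\rangle,\ \ b_1-a_1t,\ \ a_2+M\langle t,b_2-b_1\rangle,\ \ b_2-a_2t\big).$$
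At $(t,0,0,0,0)$, the Newton equations reduce to $t^+=0$, $b_i^+=a_i^+t$ and
$$(1+M\|t\|^2)a_1^+=M\|t\|^2,\qquad(1+M\|t\|^2)a_2^+=M\|t\|^2a_1^+.$$
Their unique solution is $\omega(1)=(0,p,pt,p^2,p^2t)$, where $p=p(t)$. The next step is also defined, and it gives $\omega(2)=0$.

The vector $(p,p\theta(t))$ is a rational linear function of $\omega(1)$. So we can choose a rational $\Gamma$ with $\Gamma\omega(1)=\gamma_m(p(t),\theta(t))$ for all $t$. By (4.6), the starting point $(t,0)$ gives $x(1)=\gamma_m(p(t),\theta(t))$. From then on, $x$ follows $N_K$. The theorem now follows from (4.7) and Proposition 4.2, with $\varepsilon=0$ in part (i). ∎

Theorem 2.3 does not determine the radius, because the nearest bad starting point could lie outside the section. To exclude this, we make the parameter $\theta$ depend on the other starting coordinates only to second order.

**Proof of Theorem 2.4.** Again only (i)⇒(iii) needs proof. Take $e=1$. Replacing $G(x)$ by $G(sx)$ divides the radius by $s$. So we may assume that the given rationals satisfy $1/\kappa\le\lambda_j\uparrow\lambda\le R$, with $R$ rational. Put
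$$\theta(t)=\frac12-\frac{t^4}{4R^4}\in\Theta\qquad(|t|\le R).$$
Let $m$ be an index listing all $\nu\in\mathbb N^2$ such that $\mu_\nu(\theta(\lambda_j))\le1$ for some $j$. Each $\mu_\nu$ is nondecreasing, and the numbers $2^{-\nu_2/\nu_1}$ are dense in $(0,1)$. Hence $O_m=(\theta(\lambda),\infty)$.

Let $\omega=(t,a,b,g_1,g_2,g_3)\in\mathbb R^6$, and define
$$H(\omega)=\big(t,\ \ a+t^2,\ \ b+a^2,\ \ g_1+b^2+bg_3,\ \ g_2-bg_1,\ \ g_3-bg_2\big).$$
Let $\Gamma$ be the rational linear map, depending only on $(g_2,g_3)$, that sends $(p,ps)$ to $\gamma_m\big(p,\tfrac12-\tfrac{s}{4R^4}\big)$. Denote the resulting system (4.5) by $\tilde G$.

We have $\det H'=1+b^3$. The Newton equations for $H$ are
$$\begin{gathered}
t^+=0,\qquad a^+=t^2,\qquad b^+=a^2-2aa^+,\\
g_1^+=b^2-2bb^+-b(g_3^+-g_3)-b^+g_3,\\
g_{j+1}^+=b(g_j^+-g_j)+b^+g_j\qquad(j=1,2).
\end{gathered}$$
Start with $|t|\le R$, and let the vector of all the other coordinates of $(\omega,x)$ have small norm $\varepsilon$. Uniformly in $t$, the equations give the following.

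- Step 1: $a=t^2$, $b=O(\varepsilon)$ and $g_1,g_2,g_3=O(\varepsilon^2)$.
- Step 2: $a=0$, $b=t^4$ exactly, $g_1=O(\varepsilon)$ and $g_2,g_3=O(\varepsilon^2)$.
- Step 3: $a=b=0$, $p:=g_2=t^{12}/(1+t^{12})+O(\varepsilon)$ and $g_3=t^4p+O(\varepsilon^2)$.
- Step 4: $\omega=0$.

By (4.6), $x(1)$ and $x(2)$ are $O(\varepsilon^2)$. Therefore $x(3)=\Gamma\omega(3)+O(\varepsilon^2)$, and from then on $x$ follows $N_K$.

Consequently, there is an integer $C_3$ such that, for $\varepsilon\le1/C_3$, the first three steps are defined and
$$-\tfrac12\le p\le1+\tfrac\kappa2,\qquad\|x(3)-\gamma_m(p,\theta(t))\|\le C_3\varepsilon^2. \tag{4.8}$$
By Lemma 2.1, such an integer can be found by trial. Choose a rational $\eta>0$ with
$$\eta R\le1/C_3,\qquad4R^4C_0C_3\eta^2\le4^{-m}.$$
Put $G(t,u)=\tilde G(t,\eta u)$, where $u$ collects all the coordinates except $t$.

Let $t^2+\|u\|^2<\lambda^2$, and put $\varepsilon=\eta\|u\|$. Then (4.8) holds, and $C_3\varepsilon^2\le4^{-m}/C_0$. Since $\lambda\ge1$,
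$$\theta(t)-\theta(\lambda)\ge\frac{\lambda^2-t^2}{4R^4}>\frac{\|u\|^2}{4R^4}\ge C_0C_3\varepsilon^2.$$
Proposition 4.2(i), applied with $C_3\varepsilon^2$ in place of $\varepsilon$, gives $x(3)\in\mathcal B(K)$. Thus $U(0,\lambda)\subset\mathcal B(G)$.

The starting point $(\lambda,0)$ gives exactly $x(3)=\gamma_m(p,\theta(\lambda))$, with $p=\lambda^{12}/(1+\lambda^{12})\in[1-\kappa,1]$. By Proposition 4.2(ii), its Newton sequence does not converge. Hence $\rho(G)=\lambda$. The number of unknowns exceeds that of $K$ by six and does not depend on $\lambda$. ∎

## 5 Special cases and examples

**Corollary 5.1.** *Let $A>1$ be rational. No algorithm returns, for every $G\in\mathcal Q_{n_0}$ of finite radius, a rational $r$ with $\rho(G)/A\le r\le A\rho(G)$.*

*Proof.* Given a Turing machine, let $\lambda_j=A^3$ if it halts within $j$ steps, and let $\lambda_j=1$ otherwise. Compute $G$ by Theorem 2.4. Then $r\ge A^2$ if the machine halts, and $r\le A$ if it does not. This would decide the halting problem. ∎

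The next result concerns the extension of the majorant ball itself.

**Proposition 5.2.** *Consider as input a map $G\in\mathcal P_n$ of any degree with $G'(0)=I$, a rational $R>0$, and rational polynomial majorants $h_0,h$ for $G$ on $[0,R)$.*

(i) *It is decidable whether $\rho(G)>\rho^*$.*

(ii) *For each rational $\varepsilon>0$, it is undecidable whether $\rho(G)>(1+\varepsilon)\rho^*$.*

*Proof.* (i) By Lemma 2.1, $\rho^*$ is algebraic and can be computed. Let $\Sigma$ be the sphere of radius $\rho^*$. If $\det G'$ vanishes somewhere on $\Sigma$, then $\rho(G)=\rho^*$.

Otherwise, $N_G$ maps $U[0,\rho^*]$ into itself. The sets $Z_0=\Sigma$ and $Z_{k+1}=\Sigma\cap N_G^{-1}(Z_k)$ form a decreasing chain of real algebraic sets. By Hilbert's basis theorem, $Z_{k+1}=Z_k$ for some $k$, and Lemma 2.1 finds such a $k$.

If $Z_k$ is nonempty, it is invariant, and $\rho(G)=\rho^*$. If it is empty, every orbit from $\Sigma$ enters $U(0,\rho^*)$. The closed ball then lies in the open set $\mathcal B(G)$, so $\rho(G)>\rho^*$.

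(ii) Take $e=1$ and $R=(1+\varepsilon)^3$. Given a Turing machine, let $m$ list $(0,0)$ until the machine halts and $(0,1)$ afterwards. Then $O_m=(0,\infty)$ if it halts, and $O_m=\emptyset$ otherwise. Put $\gamma=\gamma_m(1,1/2)$. For an integer $k\ge1$, let
$$\phi(t)=1-\big(1-(t/R)^{2k}\big)^J,\qquad J=\big\lceil\kappa^{-1}(R/(1+\varepsilon))^{2k}\big\rceil.$$
Then $0\le\phi\le1$ on $[-R,R]$, and $\phi(1+\varepsilon)\ge1-\kappa$. Let $P$ be the polynomial with $tP'-P=\phi$ and $P'(0)=0$. Define
$$G(t,u)=\big(t,\ \eta^{-1}(K(\eta u)+P(t)\gamma)\big).$$

Write $x=\eta u$. From a point of $U(0,R)$, the first Newton step gives $t^+=0$ and
$$x^+=N_K(x)+\phi(t)K'(x)^{-1}\gamma=\gamma_m(\phi(t),1/2)+O(\eta),$$
uniformly in $k$ and $m$. From then on, $x$ follows $N_K$. Let $\eta$ be a sufficiently small fixed rational multiple of $4^{-m}$. By Proposition 4.2, $\rho(G)\ge R$ if the machine halts, and $\rho(G)\le1+\varepsilon$ otherwise.

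We may also assume that $\eta\|K''\|\le1/3$ and $\eta R<1/2$. On $[-R,R]$,
$$|P''(t)|=|\phi'(t)/t|\le2kJR^{-2k}|t|^{2k-2},$$
and the coefficient tends to zero as $k\to\infty$. So we can compute $k$ with $\|G''(t,u)\|\le(1+\|(t,u)\|^{2k-2})/3$ on $U(0,R)$. Thus $h''(s)=(1+s^{2k-2})/3$ determines majorants $h_0=h$.

Since $h''\le2/3$ on $[0,1]$, (2.1) gives $\rho^*\ge1$. The step from $(1+\varepsilon,0)$ increases the norm, so $\rho^*\le1+\varepsilon$. Therefore $\rho(G)>(1+\varepsilon)\rho^*$ exactly when the machine halts. ∎

**Example 5.1.** Let $\mathcal H\subset\mathbb N$ be the halting set. The number $\lambda=1+\sum_{k\in\mathcal H}4^{-k}$ is left-c.e. and not computable. By Theorem 2.4, it is the convergence radius of a quadratic system with rational coefficients. For this single system, every computable radius supplied by any convergence theorem is strictly smaller than the true radius.

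**Example 5.2.** For each $\varepsilon>0$, some effectively open subset of $\mathbb R$ has measure less than $\varepsilon$ and contains every computable real number [11]. Apply Theorem 2.3 to such a set. We obtain a quadratic system and a line through its solution such that Newton's method converges to the solution from every computable point of the line. Yet the points of the line from which it does so have total length less than $\varepsilon$.

**Example 5.3.** For one unknown, a finite radius is always algebraic, by the classical endpoint argument (compare [2]). Let $G\in\mathcal P_1$ be nonlinear, and let $I$ be the component of $\mathcal B(G)$ containing $0$. A finite endpoint of $I$ is either a zero of $G'$ or is mapped by $N_G$ to a finite endpoint. So the endpoint or its image is a zero of $G'$ or a fixed point of $N_G^2$. The rational function $N_G$ is nonconstant, and $N_G^2$ is not the identity because $N_G'(0)=0$. Hence the endpoint is algebraic.

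## 6 Conclusion

For real polynomial systems with rational coefficients and a simple zero at the origin, the preimages of a majorant ball exhaust the convergence domain effectively. Theorems 2.3 and 2.4 show that this is the only restriction on the sections of the domain and on a finite Euclidean radius, already for quadratic systems. A ball that is not optimal can therefore always be extended, but no algorithm estimates within a constant factor how far it can be extended.

Our dimensions are very large and have not been optimized. We have not determined the least dimension in which a noncomputable radius occurs, and we have not treated balls of complex starting points.

## References

[1] I. K. Argyros and S. George, *On the complexity of extending the convergence domain of Newton's method under the weak majorant condition*. Canad. Math. Bull. **67** (2024), 781–795.

[2] B. Barna, *Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen I*. Publ. Math. Debrecen **3** (1953), 109–118.

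[3] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, *Deciding stability and mortality of piecewise affine dynamical systems*. Theoret. Comput. Sci. **255** (2001), 687–696.

[4] L. Blum, F. Cucker, M. Shub, and S. Smale, *Complexity and real computation*, Springer, New York, 1998.

[5] M. Braverman and M. Yampolsky, *Computability of Julia sets*, Springer, Berlin, 2009.

[6] R. Cardona, E. Miranda, and D. Peralta-Salas, *Turing universality of the incompressible Euler equations and a conjecture of Moore*. arXiv:2104.04356.

[7] O. P. Ferreira, *Local convergence of Newton's method in Banach space from the viewpoint of the majorant principle*. IMA J. Numer. Anal. **29** (2009), 746–759.

[8] D. S. Graça, M. L. Campagnolo, and J. Buescu, *Computability with polynomial differential equations*. Adv. Appl. Math. **40** (2008), 330–349.

[9] D. S. Graça and N. Zhong, *An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable*. arXiv:1409.1163.

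[10] M. Korda, *Lyapunov stability of polynomial vector fields is undecidable*. arXiv:2609.22058.

[11] G. Kreisel and D. Lacombe, *Ensembles récursivement mesurables et ensembles récursivement ouverts ou fermés*. C. R. Acad. Sci. Paris **245** (1957), 1106–1109.

[12] M. L. Minsky, *Computation: finite and infinite machines*, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[13] *Positivity is undecidable for polynomial maps*. Preprint, arXiv:2612.22225.

[14] W. C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*. In: Mathematical models and numerical methods, Banach Center Publ. 3, Warsaw, 1977, pp. 129–142.

[15] A. Tarski, *A decision method for elementary algebra and geometry*, 2nd ed., University of California Press, Berkeley, 1951.

[16] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*. J. ACM **26** (1979), 250–258.

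[17] L. G. Valiant, *Completeness classes in algebra*. In: Proc. 11th ACM Symposium on Theory of Computing, 1979, pp. 249–261.

[18] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*. IMA J. Numer. Anal. **20** (2000), 123–134.
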